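# Online closed testing nearly matches every monotone offline procedure that ignores large p-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** When hypotheses arrive one at a time, a simultaneous bound on the number of false discoveries in a set must be issued before later data are seen. Fischer and Ramdas showed that coherent procedures for this task need an anytime-valid test of every intersection hypothesis, whereas offline procedures need only fixed-sample tests. We ask what this requirement costs. For each number $n$ of hypotheses, take any offline procedure that is valid at a fixed level for independent p-values, is monotone in the p-values, and ignores their size above a fixed $\lambda<1$. We construct one coherent online procedure, valid for sequential p-values, whose bound is at most $1+\varepsilon$ times the offline bound plus $O_\varepsilon((\log n)^{C(\varepsilon)})$. This holds for every data sequence, every query set and every $n$. The exponent $C(\varepsilon)$ is of order $\varepsilon^{-1}\log(1/\varepsilon)$, and order $\varepsilon^{-1}$ is necessary. If large p-values may be used, the worst-case price is a factor of order $\log n$. Without monotonicity, the loss can be linear in $n$.

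## 1 Introduction

In online multiple testing, hypotheses $H_1,H_2,\ldots$ are examined in sequence, and conclusions are drawn while the sequence is still growing. An analyst who selects a set $S$ of promising hypotheses wants to know how many of them are false leads. Following Genovese and Wasserman [11] and Goeman and Solari [14], one reports a bound $v(S)$ such that, with probability at least $1-\alpha$,
$$
\text{number of true hypotheses in } S\ \le\ v(S)\qquad\text{for all } S .
$$
Then $|S|-v(S)$ bounds the number of true discoveries from below, and $v(S)/|S|$ bounds the false discovery proportion from above. Since the statement is simultaneous, the query set $S$ may be chosen after looking at the data.

Offline, such bounds come from closed testing with arbitrary tests of the intersection hypotheses [12]. Online, Fischer and Ramdas [8] proved that coherent procedures must use anytime-valid intersection tests, and hence test martingales. They also gave a procedure for two hypotheses that no coherent online procedure dominates. So the online requirement is a real restriction, but their results do not say how severe it is.

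There is reason to expect a large loss. An offline procedure knows the number of hypotheses, can use later p-values to sharpen its bounds for earlier sets, and can exploit any prespecified structure. An online procedure must protect against errors at infinitely many times. Applying a union bound over time would require offline procedures at levels tending to zero, and a procedure given at level $0.05$ comes with no obvious counterpart at level $n^{-3}$.

### 1.1 Our contribution

**A general conversion.** We show that a monotone offline procedure contains its own counterparts at all smaller levels. This lets us convert any sequence of monotone offline procedures of a common level for independent p-values into one online closed procedure. The comparison with the offline bounds is pathwise, so it needs no model for the alternatives. The offline procedures need not be symmetric, coherent, or related for different $n$.

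**Lower bounds.** We show that the losses are unavoidable, even for incoherent online procedures. Table 1 collects the results. A procedure is called *truncated* if it does not distinguish between p-values above a fixed $\lambda<1$.

| Offline procedure | Achievable online bound | Unavoidable in the worst case |
|---|---|---|
| Monotone | $C(v+1)\log n$ | a factor of order $\log n$ |
| Monotone, truncated | $C(v+\log n)$ | a term of order $\log n$ |
| Monotone, truncated, $v=(\log n)^\rho$, $\rho\ge2$ | $(1+C\rho^{-1}\log\rho)\,v$ | a factor $1+c\rho^{-1}$ |
| Truncated, not monotone | the trivial bound | a loss of order $n$ |

*Table 1: The price of being online for large $n$, where $v$ is the offline bound for a subset of the first $n$ hypotheses.*

The third row is the main result. For monotone truncated procedures, the relative price vanishes once the offline bound exceeds every power of $\log n$, and no fixed power suffices.

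The proof uses the fact that an offline guarantee holds for *every* set of true hypotheses. We show that a rare event under the global null can be imitated, with high probability, by making some hypotheses false. These can be chosen so that few of them belong to the query set, although that set is selected in hindsight. A large error of small probability would therefore produce an error of large probability.

### 1.2 Paper outline

Section 2 fixes the setting, states the main theorem and reduces it to a tail bound for a single offline procedure. Section 3 proves the tail bound, and Section 4 proves the lower bounds. The Supplementary Material discusses related literature (Section S.1) and proves an auxiliary result on increasing events (Section S.2).

## 2 Offline and online true discovery guarantees

Write $[n]=\{1,\ldots,n\}$ and $\ell_n=\log(n+7)$, so that $\ell_n\ge2$. For a vector $p$, let $p^I$ be $p$ with the entries outside $I$ replaced by $0$. Let $\langle p\rangle_\lambda$ be $p$ with the entries above $\lambda$ replaced by $1$. Throughout, $U$ is a vector of independent uniform variables on $[0,1]$.

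### 2.1 Offline procedures

An *offline procedure* for $n$ hypotheses is a family of Borel functions $v_n(S;\cdot):[0,1]^n\to\{0,\ldots,|S|\}$, $S\subseteq[n]$. It has *level* $\alpha_0$ if
$$
\mathbb P\big(|S\cap I|>v_n(S;U^I)\text{ for some }S\big)\le\alpha_0\qquad\text{for all }I\subseteq[n].\tag{1}
$$
Every procedure that is valid for all independent p-values satisfies (1).

The procedure is *monotone* if each $v_n(S;p)$ is nondecreasing in each $p_i$. It is *$\lambda$-truncated* if $v_n(S;p)=v_n(S;\langle p\rangle_\lambda)$.

**Example 1.** Holm's procedure and closed testing with Simes tests [13] are monotone and $\alpha_0$-truncated. More generally, closed testing is monotone and $\lambda$-truncated whenever each intersection test is a nonincreasing function of $\langle p\rangle_\lambda$. This includes truncated products, higher criticism over thresholds up to $\lambda$, and tests based on the largest spatial cluster of p-values below $\lambda$. Any monotone procedure becomes truncated, and keeps its level, if it is applied to $\langle p\rangle_\lambda$.

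### 2.2 Online closed testing

Let $P_1,P_2,\ldots$ be adapted to a filtration $(\mathcal F_i)$. Let $I_0\subseteq\mathbb N$ be the unknown, nonrandom set of true hypotheses. The p-values are *sequential* if $\mathbb P(P_i\le u\mid\mathcal F_{i-1})\le u$ for all $i\in I_0$ and $u\in[0,1]$.

An *online procedure* assigns to each finite $S\subseteq\mathbb N$ a bound $v^*(S)\in\{0,\ldots,|S|\}$ that is a measurable function of $P_1,\ldots,P_{\max S}$. It has level $\alpha$ if
$$
\mathbb P\big(|S\cap I_0|>v^*(S)\text{ for some finite }S\big)\le\alpha .
$$
It is *coherent* if $v^*(S)\le v^*(S\cup S')\le v^*(S)+v^*(S')$ for disjoint $S,S'$.

We recall the construction of [7, 8]. Let $\phi_I\in\{0,1\}$, $I\subseteq\mathbb N$, be level-$\alpha$ intersection tests with $\phi_\emptyset=0$, where $\phi_I$ uses no data after $\sup I$. Suppose that the family is *increasing*, meaning that $\phi_{I\cap[t]}\le\phi_I$ for all $t$. Then
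$$
v^*(S)=\max\{|S\cap I|:\phi_I=0\}\tag{2}
$$
is coherent and makes no error when $\phi_{I_0}=0$. The maximum is attained at some $I\subseteq[\max S]$, so $v^*$ is an online procedure of level $\alpha$. It is called an *online closed procedure*.

### 2.3 Online closed procedures nearly match offline procedures

**Theorem 2.1.** Let $\alpha,\alpha_0\in(0,1)$, and let $v_1,v_2,\ldots$ be monotone offline procedures of level $\alpha_0$. There is an online closed procedure $v^*$, of level $\alpha$ for sequential p-values, with the following property. For every data sequence, every $n$ and every $S\subseteq[n]$, writing $v=v_n(S;P_1,\ldots,P_n)$,

(a) $v^*(S)\le C\ell_n(v+1)$.

If all $v_n$ are $\lambda$-truncated for the same $\lambda\in(0,1)$, then $v^*$ can be chosen so that also

(b) $v^*(S)\le C(v+\ell_n)$,

(c) $v^*(S)\le(1+\varepsilon)v+(\ell_n/\varepsilon)^{C\varepsilon^{-1}\log(1/\varepsilon)}$ for all $\varepsilon\in(0,1/2]$.

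The constant $C$ depends only on $\alpha$, $\alpha_0$ and, in the truncated case, $\lambda$.

The bound $v^*(S)$ is fixed at time $\max S$, yet it is compared with the offline bounds at all later times. Moreover, $\alpha$ may be smaller than $\alpha_0$.

**Corollary 2.2.** In the truncated case, if $v=\ell_n^{\,\rho}$ with $\rho\ge2$, then
$$
v^*(S)\le\Big(1+C'\,\frac{\log\rho}{\rho}\Big)v,\qquad C'=C'(\alpha,\alpha_0,\lambda).
$$

*Proof.* Assume $C\ge1$ and put $\varepsilon=6C\rho^{-1}\log\rho$. If $\varepsilon>1/2$, use (b). Otherwise $1/\varepsilon\le\rho\le\ell_n^2$, because $v\le n$. The additive term in (c) is then at most $\ell_n^{\rho/2}\le2^{-\rho/2}v$. ∎

For instance, if $v$ is at least a fixed power of $n$, the relative loss is $O((\log\log n)^2/\log n)$.

Theorem 2.1 follows from a statement about one offline procedure.

**Theorem 2.3.** Let $v_n$ be monotone of level $\alpha_0<1$, and let $x\ge2$. Then, for all $I\subseteq[n]$,
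$$
\mathbb P\big(|S\cap I|>g(v_n(S;U^I))\text{ for some }S\big)\le e^{-x}\tag{3}
$$
in each of the following cases:

(a) $g(v)=Cx(v+1)$;

(b) $v_n$ is $\lambda$-truncated and $g(v)=C(v+x)$;

(c) $v_n$ is $\lambda$-truncated, $\varepsilon\in(0,1/2]$, and $g(v)=(1+\varepsilon)v+\ell_n(x/\varepsilon)^{C\varepsilon^{-1}\log(1/\varepsilon)}$.

Here $C$ depends only on $\alpha_0$ and, in (b) and (c), on $\lambda\in(0,1)$.

*Proof of Theorem 2.1.* Put $x_{n,m}=2+\log\big(n^3(m+1)^2/\alpha\big)$. Let $g_{n,m}$ be the function of Theorem 2.3 at $x=x_{n,m}$, using (a) for $m=0$, (b) for $m=1$, and (c) with $\varepsilon=1/m$ for $m\ge2$. Without truncation, use only $m=0$.

Set $\phi_I=1$ if there are $t\in I$, $n\ge t$, $m$ and $S\subseteq[n]$ such that
$$
|S\cap I\cap[t]|>g_{n,m}\big(v_n(S;P^{I\cap[t]})\big).\tag{4}
$$
Here $P^{I\cap[t]}$ is a vector of length $n$ that involves only the p-values in $I\cap[t]$. Hence $\phi_I$ uses no data after $\sup I$, and the family is increasing.

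Let $I\subseteq I_0$. For fixed $t,n,m$, the indicator that (4) holds for some $S$ is nonincreasing in the p-values. By sequential validity, replacing these p-values by independent uniforms, from the last to the first, cannot decrease its expectation. Therefore
$$
\mathbb P(\phi_I=1)\le\sum_{n,m}n\,e^{-x_{n,m}}\le e^{-2}(\pi^2/6)^2\alpha\le\alpha .
$$

Define $v^*$ by (2). Let $S\subseteq[n]$, and let $I\subseteq[n]$ be nonempty with $\phi_I=0$. Since (4) fails for $t=\max I$, monotonicity gives
$$
|S\cap I|\le g_{n,m}(v_n(S;P^I))\le g_{n,m}(v).
$$
Taking $m=0$, $m=1$ and $m=\lceil1/\varepsilon\rceil$, and enlarging $C$, proves the three bounds. ∎

## 3 Monotone procedures rarely fail by a large margin

This section proves Theorem 2.3. It suffices to treat $I=[n]$. Indeed, for general $I$ we fix the p-values outside $I$ at zero and assign to $S\subseteq I$ the bound $\min\{v_n(S';\cdot):S'\cap I=S\}$. This is a procedure for the hypotheses in $I$ with the same properties.

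We write $v$ for $v_n$ and put $\eta=(1-\alpha_0)/3$. For the function $g$ under consideration, let
$$
B=\{u\in[0,1]^n:\ |S|>g(v(S;u))\text{ for some }S\}.
$$
This is a decreasing Borel set. For $u\in B$, let $S(u)$ be the first such set in a fixed ordering. We must show that $\mathbb P(U\in B)\le e^{-x}$.

### 3.1 Splitting the hypotheses

*Proof of Theorem 2.3(a).* Let $r=\lceil(x+1)/(8\eta^2)\rceil$ and $g(v)=8r(v+1)/\eta$. Independently of $U$, assign the indices independently and uniformly to classes $I_1,\ldots,I_r$.

Fix $U\in B$ and $S=S(U)$. Each $|S\cap I_j|$ is binomial with mean greater than $8(v(S;U)+1)/\eta$. By Chebyshev's inequality, it is at most $v(S;U)$ with probability at most $\eta/2$. By Markov's inequality, with probability at least $1/2$ there are at least $(1-\eta)r$ classes with
$$
|S\cap I_j|>v(S;U)\ge v(S;U^{I_j}).
$$

On the other hand, given the classes, the error events in (1) for $I_1,\ldots,I_r$ are independent. Each has probability at most $1-3\eta$. Hoeffding's inequality gives $\mathbb P(U\in B)/2\le e^{-8\eta^2r}\le e^{-x-1}$. ∎

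### 3.2 Imitating a rare event with false hypotheses

We will obtain contradictions from the following version of (1).

**Lemma 3.1.** Let $v$ be monotone, $\lambda$-truncated and of level $\alpha_0$. Let $F\subseteq[n]$ be a random set, measurable with respect to a $\sigma$-field $\mathcal G$, and let $W\in[0,1]^n$ vanish on $F$. Suppose that, given $\mathcal G$, the $W_i$ with $i\notin F$ are independent and satisfy $\mathbb P(W_i\le u\mid\mathcal G)\le u$ for $u\le\lambda$. Then
$$
\mathbb P\big(|S\setminus F|>v(S;W)\text{ for some }S\big)\le\alpha_0 .
$$

*Proof.* Given $\mathcal G$, we can couple so that $\langle W\rangle_\lambda\ge U^{[n]\setminus F}$. Now use truncation, monotonicity and (1). ∎

The next lemma starts from an ordinary sample $A$ and an independent sample $A'$ conditioned on a rare event. By exchanging some entries, it produces a vector $A^*$ in the rare event that is close to $A$.

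**Lemma 3.2.** Let $\pi$ be a distribution on $[0,1]$, and let $\mathcal A$ be a Borel set with $\pi^n(\mathcal A)\ge e^{-y}$. There are random vectors $A,A',A^*,\bar A$ and a random set $\Delta\subseteq[n]$ such that:

1. Both $(A',A)$ and $(A^*,\bar A)$ have law $\pi^n(\cdot\mid\mathcal A)\otimes\pi^n$.
2. The pair $(A_i^*,\bar A_i)$ equals $(A_i,A_i')$ for $i\notin\Delta$, and $(A_i',A_i)$ for $i\in\Delta$.
3. $\mathbb E\sum_i\mathbb P(i\in\Delta\mid A^*)^2\le16y$.

*Proof.* Let $Y=(Y_i^+,Y_i^-)_{i\le n}$ have independent entries of law $\pi$, and let $\sigma$ be independent and uniform on $\{+,-\}^n$. Write $Y^\sigma=(Y_i^{\sigma_i})_i$, and condition on $Y^\sigma\in\mathcal A$. Then $(Y^\sigma,Y^{-\sigma})$ has the law in item 1.

Given $Y$, the vector $\sigma$ is now uniform on $\Sigma=\{\sigma:Y^\sigma\in\mathcal A\}$. Put $\theta=2^{-n}|\Sigma|$. The conditioning has multiplied the law of $Y$ by $\theta/\pi^n(\mathcal A)$, so
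$$
\mathbb E\log(1/\theta)\le\log\mathbb E(1/\theta)\le y .
$$

Given $Y$ and $\sigma$, we generate $\sigma'$, uniform on $-\Sigma$, by Marton's sequential coupling [20]. Let $a_i$ be the law of $\sigma_i$ given $\sigma_{<i}$, and let $b_i$ be the required law of $\sigma_i'$ given $\sigma'_{<i}$. Using fresh randomness, set $\sigma_i'=-\sigma_i$ with probability
$$
w_i=\big(1-b_i(\sigma_i)/a_i(\sigma_i)\big)_+ ,
$$
and set $\sigma'_i=\sigma_i$ otherwise. Given both pasts, this is the maximal coupling of $a_i$ and $b_i$, so $\sigma'$ has the required law.

Let $h^2(a,b)=\sum(\sqrt a-\sqrt b)^2$, and let $u$ be uniform on $\{+,-\}$. Since $(1-z)_+\le2|1-\sqrt z|$, since $h$ is a metric, and since $h^2$ is at most the relative entropy,
$$
\mathbb E\sum_iw_i^2\le4\,\mathbb E\sum_ih^2(a_i,b_i)\le8\,\mathbb E\sum_i\big(\mathrm{KL}(a_i\|u)+\mathrm{KL}(b_i\|u)\big)=16\,\mathbb E\log(1/\theta).
$$
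The last step is the chain rule.

Take $A^*=Y^\sigma$, $\bar A=Y^{-\sigma}$, $A=Y^{\sigma'}$, $A'=Y^{-\sigma'}$ and $\Delta=\{i:\sigma_i\ne\sigma_i'\}$. Then $\mathbb P(i\in\Delta\mid A^*)=\mathbb E[w_i\mid A^*]$, and Jensen's inequality gives item 3. ∎

Item 3 controls query sets chosen in hindsight. Suppose that a set $S$ and an event $G$ are determined by $A^*$ and by variables independent of the whole construction. If $|S|\ge k$ on $G$, the Cauchy–Schwarz inequality gives
$$
\mathbb E\Big[\frac{|S\cap\Delta|}{|S|}\,;G\Big]\le\sqrt{16y/k}.\tag{5}
$$

*Proof of Theorem 2.3(b).* Put $\beta=(1-\lambda)/3$, $k=16x/(\beta\eta)^2$ and $g(v)=v/\beta+k$. Suppose that $\mathbb P(U\in B)>e^{-x}$. Since $v$ is truncated, Lemma 3.2 applies with $\pi$ the law of $\langle U_1\rangle_\lambda$, $\mathcal A=B$ and $y=x$.

Let $F=\{i:A_i'<1\}$ and $W=A^{[n]\setminus F}$. These satisfy the conditions of Lemma 3.1. Outside $F$ we have $A_i^*\in\{A_i,1\}$, so $W\le A^*$. Also,
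$$
F\subseteq\Delta\cup\{i:\bar A_i<1\}.
$$

Let $S=S(A^*)$, so that $|S|>k$. By (5), $|S\cap\Delta|>\beta|S|$ has probability at most $\eta$. Given $A^*$, the number of $i\in S$ with $\bar A_i<1$ is binomial with success probability $\lambda$. It exceeds $(\lambda+\beta)|S|$ with probability at most $1/(\beta^2k)\le\eta$.

Thus, with probability at least $1-2\eta>\alpha_0$,
$$
|S\setminus F|\ge\beta|S|>v(S;A^*)\ge v(S;W).
$$
This contradicts Lemma 3.1. ∎

### 3.3 Reducing the factor to $1+\varepsilon$

The preceding proof gives up at least a fraction $\lambda$ of the query set. To do better, we use the exchange only for p-values below a small cutoff $\kappa$. The larger p-values need another tool.

Let $\mu_s$ be the product measure on $\{0,1\}^n$ under which each coordinate equals $1$ with probability $e^s/(1+e^s)$. For an increasing set $D\subseteq\{0,1\}^n$, let $D_Z$ consist of the points that lie in $D$ after their coordinates in $Z$ are set to $1$.

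**Proposition 3.3.** Let $x\ge2$, $s\in(0,1]$ and $\eta\in(0,1/2]$. If $D$ is increasing and $\mu_0(D)\ge e^{-x}$, there is a set $Z$ with
$$
|Z|\le\big(x/(s\eta)\big)^{C_0/s}\qquad\text{and}\qquad\mu_s(D_Z)\ge1-\eta .
$$
Here $C_0$ is an absolute constant.

The proof is in Section S.2. We need the bound to be polynomial in $x$, because $x$ is of order $\log n$ in Theorem 2.1. We first transfer the proposition to continuous variables.

**Lemma 3.4.** Let $\kappa,\delta\in(0,1/2)$, $J=\lceil\log_2(1/\kappa)\rceil$ and $s=\delta/(J+3)$. Let $V\in[0,1]^n$ have independent binary digits, each equal to $0$ with probability $e^s/(1+e^s)$. Then:

1. $\mathbb P(V_i\le w)\le w+\delta(w+\kappa)$ for all $w\in[0,1]$.
2. For every decreasing Borel set $D\subseteq[0,1]^n$ of volume at least $e^{-x}/2$, there is $Z\subseteq[n]$ with
$$
|Z|\le k_1:=\big((x+2)/(s\eta)\big)^{C_0/s}\qquad\text{and}\qquad\mathbb P(V^{[n]\setminus Z}\in D)\ge1-\eta .
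$$

*Proof.* Write $e^s/(1+e^s)=(1+a)/2$, so that $0\le a\le s/2$. Let $w<1$ have binary digits $w_j$. Decomposing by the first digit at which $V_i$ and $w$ differ gives
$$
\mathbb P(V_i\le w)-w\le\sum_{j:w_j=1}2^{-j}\big((1+a)^j-1\big).
$$
The terms with $j\le J$ contribute at most $w(e^{aJ}-1)\le\delta w$. The others contribute at most
$$
2^{-J}\Big(\frac{(1+a)^{J+1}}{1-a}-1\Big)\le\kappa\big(e^{a(J+3)}-1\big)\le\delta\kappa .
$$

For item 2, consider the dyadic cells of side $2^{-m}$ whose upper corner lies in $D$. They are contained in $D$. Every cell that meets $D$ either touches a coordinate hyperplane or is the diagonal successor of one of them. So their total volume is at least $\mathrm{vol}(D)-n2^{-m}$, which exceeds $e^{-x-2}$ for large $m$.

These cells form an increasing event in the indicators that the first $m$ digits of each coordinate are zero. Apply Proposition 3.3 to this event, and let $Z$ contain the coordinates that have a selected digit. ∎

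*Proof of Theorem 2.3(c).* Put $\kappa=\eta\varepsilon/8$ and $\delta=\kappa(1-\lambda)$, and take $s,V,k_1$ from Lemma 3.4. Let
$$
y=x+1+k_1\ell_n,\qquad k=16y/\kappa^2,\qquad g(v)=(1+\varepsilon)v+k .
$$
Since $1/s\le C\varepsilon^{-1}\log(1/\varepsilon)$, the number $k$ has the size claimed in the theorem. Suppose that $\mathbb P(U\in B)>e^{-x}$.

*Step 1: the large p-values.* Let $\pi$ be the law of $\langle U_1\rangle_\kappa$, and define
$$
\Phi(a,w)_i=\min\{a_i,\ \kappa+(1-\kappa)w_i\}.
$$
If $a\sim\pi^n$ and $w$ is independent and uniform, then $\Phi(a,w)$ is uniform. Hence, for a set of vectors $a$ of $\pi^n$-measure at least $e^{-x}/2$, the decreasing set $\{w:\Phi(a,w)\in B\}$ has volume at least $e^{-x}/2$.

By Lemma 3.4, each such $a$ belongs to one of the Borel sets
$$
\mathcal A_Z=\big\{a:\ \mathbb P\big(\Phi(a,V^{[n]\setminus Z})\in B\big)\ge1-\eta\big\},\qquad|Z|\le k_1 .
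$$
There are at most $(n+1)^{k_1}$ of these. So we can fix a nonrandom $Z$ with $\pi^n(\mathcal A_Z)\ge e^{-y}$.

*Step 2: the small p-values.* Apply Lemma 3.2 to $\mathcal A_Z$, independently of $V$. Put
$$
X=\Phi(A,V),\qquad X^*=\Phi(A^*,V^{[n]\setminus Z}),\qquad G=\{X^*\in B\}.
$$
Since $A^*\in\mathcal A_Z$, we have $\mathbb P(G)\ge1-\eta$.

The entries of $X$ are independent of each other and of $A'$. Their common distribution function $H$ satisfies $H(u)\le(1+\delta)u$. Indeed, $H(u)=u$ for $u\le\kappa$. For $u=\kappa+(1-\kappa)w$, Lemma 3.4 gives $H(u)\le u+\delta(1-\kappa)(w+\kappa)\le(1+\delta)u$.

*Step 3: a configuration covered by the offline guarantee.* Let $\Xi$ contain each index independently with probability $\kappa$, independently of everything so far. Define
$$
F_1=\{i\in\Xi:X_i\le\lambda\},\qquad F=Z\cup\{i:A'_i<1\}\cup F_1,\qquad W=X^{[n]\setminus F}.
$$
Given $A'$ and $F_1$, the $X_i$ with $i\notin F$ are independent. For $u\le\lambda$, their conditional distribution function is
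$$
\frac{(1-\kappa)H(u)}{1-\kappa H(\lambda)}\le\frac{(1-\kappa)(1+\delta)}{1-\kappa\lambda(1+\delta)}\,u\le u ,
$$
because $(1+\delta)(1-\kappa+\kappa\lambda)=1-\delta^2$. So Lemma 3.1 applies to $F$ and $W$.

Moreover, $W\le X^*$. Indeed, if $i\notin F$, then $i\notin Z$ and $A_i^*\in\{A_i,1\}$, so $X_i^*\ge X_i$.

*Step 4: few false hypotheses lie in the query set.* On $G$, let $S=S(X^*)$, so that $|S|>k$. We have
$$
F\subseteq Z\cup\Delta\cup\{i:\bar A_i<1\}\cup\Xi .
$$
Both $S$ and $G$ are determined by $(A^*,V)$, and each of $\bar A$ and $\Xi$ is independent of this pair. By (5),
$$
\mathbb E\Big[\frac{|S\cap F|}{|S|}\,;G\Big]\le\frac{k_1}{k}+\sqrt{\frac{16y}{k}}+\kappa+\kappa\le4\kappa=\frac{\eta\varepsilon}{2}.
$$
Markov's inequality shows that, with probability at least $1-2\eta>\alpha_0$, the event $G$ occurs and
$$
|S\setminus F|\ge(1-\varepsilon/2)|S|\ge\frac{|S|}{1+\varepsilon}>v(S;X^*)\ge v(S;W).
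$$
This contradicts Lemma 3.1. ∎

## 4 The losses cannot be avoided

In this section, the online procedure need not be coherent. It only has to have level $\alpha$ when all hypotheses are true and the p-values are independent and uniform.

**Theorem 4.1.** Fix $\alpha,\alpha_0,\lambda\in(0,1)$. There are $c,C>0$ such that, for all sufficiently large $n$, each item below holds for some offline procedure $v_n$ of level $\alpha_0$ and of the stated type. For every online procedure $v^*$ of level $\alpha$, there is a set $S\subseteq[n]$ for which the stated inequalities, with $v=v_n(S;P_1,\ldots,P_n)$, hold with positive probability under the global null.

(a) Monotone: $v\ge\sqrt n$ and $v^*(S)\ge c\ell_n(v+1)$.

(b) Monotone and $\lambda$-truncated: $v=0$ and $v^*(S)\ge c\ell_n$.

(c) Monotone and $\lambda$-truncated, for any given $\varepsilon$ with $C\ell_n^{-1}\log\ell_n\le\varepsilon\le\lambda/16$:
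$$
\ell_n^{\,c/\varepsilon}\le v\le\ell_n^{\,C/\varepsilon}\qquad\text{and}\qquad v^*(S)\ge(1+\varepsilon)v+\ell_n^{\,c/\varepsilon}.
$$

(d) $\lambda$-truncated but not monotone: $v\le C$ and $v^*(S)\ge cn$.

*Proof.* All four examples test blocks of hypotheses in reverse order. Let $r<b$ be nonnegative integers, and let $E\subseteq[0,1]^b$ have volume $\theta>0$. Suppose that
$$
\mathbb P(U^I\in E)\le\alpha_0\qquad\text{for all }I\subseteq[b]\text{ with }|I|>r.\tag{6}
$$
Form $N=\lfloor n/b\rfloor$ consecutive blocks $G_1,\ldots,G_N$ of size $b$. Say that a block *passes* if its p-values lie in $E$. Put $v_n(G_j)=r$ if all of $G_j,\ldots,G_N$ pass, and put $v_n(S)=|S|$ in all other cases.

An error requires the last block with more than $r$ true hypotheses to pass, so $v_n$ has level $\alpha_0$. It is monotone if $E$ is decreasing, and truncated if membership in $E$ depends only on $\langle p\rangle_\lambda$.

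Now suppose that $(1-\theta)^N<1-\alpha$. Under the global null, some block passes with probability greater than $\alpha$. But $v^*(G_j)<b$ for some $j$ has probability at most $\alpha$. So, for some $j$, the event that $G_j$ passes and $v^*(G_j)=b$ has positive probability. This event is independent of the later blocks, which all pass with positive probability. Hence, with positive probability,
$$
v_n(G_j)=r\qquad\text{and}\qquad v^*(G_j)=b .
$$
It remains to choose $E$, $r$ and $b$. For large $n$, the condition on $N$ holds if $\theta\ge n^{-1/4}$ and $b\le n^{2/3}$.

(a) Take $r=\lceil\sqrt n\rceil$, $\zeta=\log(1/\alpha_0)/r$, $b=\lfloor\log n/(8\zeta)\rfloor$ and $E=[0,1-\zeta]^b$. Then $(1-\zeta)^r\le\alpha_0$ and $\theta\ge e^{-2\zeta b}\ge n^{-1/4}$.

(b) Take $r=0$, $a=\min(\alpha_0,\lambda)$, $b=\lfloor\log n/(4\log(1/a))\rfloor$ and $E=[0,a]^b$.

(c) Put
$$
x=\frac{\log n}{16},\qquad m=\Big\lfloor\frac{\log x}{8\varepsilon\log(4/\lambda)}\Big\rfloor,\qquad h=\lceil\lambda m/2\rceil .
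$$
Call a p-value a *hit* if it is at most $\lambda$. A group of $m$ p-values *fails* if it has fewer than $h$ hits. Let $\pi_z$ be the probability of failure when $z$ entries are zero and the others are independent uniforms. Then $(1-\lambda)^m\le\pi_0\le e^{-\lambda m/8}$, where the upper bound is Chernoff's.

We claim that
$$
\pi_z\ge\tfrac12\pi_0(\lambda/4)^z\qquad(z\le\lambda m/4).\tag{7}
$$
Consider a group of uniforms. Up to $h-1$, the binomial probabilities at least double at each step. So, given failure, there are exactly $h-1$ hits with probability at least $1/2$. In that case the first $z$ entries are hits with probability at least $((h-z)/m)^z\ge(\lambda/4)^z$. The probability that the group fails and its first $z$ entries are hits equals $\lambda^z\pi_z\le\pi_z$. This proves (7).

Let a block consist of $K=\lceil x/\pi_0\rceil$ groups, and let $E$ be the event that none fails. Put $b=Km$ and $r=\lfloor(1-2\varepsilon)b\rfloor$. For large $n$, we have $\theta\ge e^{-2K\pi_0}\ge n^{-1/4}$.

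If $|I|>r$, at least $K/2$ groups contain at most $4\varepsilon m$ zeros. By (7), each of them fails with probability at least $\pi_0/(2\sqrt x)$. The block therefore passes with probability at most $e^{-\sqrt x/4}$, which gives (6).

The bounds on $\pi_0$ give $\ell_n^{c/\varepsilon}\le\varepsilon b\le r\le b\le\ell_n^{C'/\varepsilon}$. The last term is at most $n^{2/3}$ if $C$ is large enough. Finally, $b-(1+\varepsilon)r\ge\varepsilon b$.

(d) Choose a constant $r$ with $(1-\lambda)^r\le\alpha_0/2$. Let $E$ be the event that the fractional part of $\sum_i(p_i/\lambda)\mathbf 1\{p_i\le\lambda\}$ lies in $(0,\alpha_0/2)$. This fractional part is uniform given that at least one null p-value is a hit. So (6) holds, even with arbitrary fixed values for the false hypotheses. Since $\theta\ge\lambda\alpha_0/2$, a constant number of blocks suffices, and $b$ can be of order $n$. ∎

## 5 Discussion

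The results of [8] imply that coherent online inference is inference with test martingales. Theorem 2.1 shows that this is a mild restriction in a precise sense. One online closed procedure reproduces any sequence of monotone truncated offline procedures to first order, whenever their bounds exceed every power of $\log n$. Theorem 4.1 shows that monotonicity, truncation and the condition on the size of the bound are each needed.

Computing the closed procedure may take exponential time. Its most direct consequence needs no closure, however. One can rerun the offline procedure at every time $n$ and report the right-hand side of any applicable bound in Theorem 2.1. All these reports hold simultaneously with probability at least $1-\alpha$.

Three limitations remain. Our constants are far too large for practice, so the result concerns what is achievable and does not replace procedures such as SeqE-Guard [8]. The upper and lower bounds on the exponent in part (c) differ by a factor $\log(1/\varepsilon)$. Finally, the set of true hypotheses is nonrandom, and we make no claim when the truth of $H_t$ depends on earlier data.

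---

# Supplementary material

## S.1 Related literature

Goeman, Hemerik and Solari [12] showed that admissible offline true discovery procedures are closed. Fischer, Bofill Roig and Brannath [7] developed online closed testing, and Fischer and Ramdas [8] connected it to anytime-valid tests. Xu, Fischer and Ramdas [24] and de Heide [5] give related closure principles for the false discovery rate. These principles describe the form of valid procedures. Our question is how the bounds available online compare with those available offline.

Katsevich and Ramdas [17] and Meah, Blanchard and Roquain [21] obtain online bounds for particular query paths from explicit martingale inequalities, and [8] improves them. Our offline procedure is arbitrary apart from monotonicity and truncation, so no martingale is given in advance.

For a single test with a fixed horizon, Koning and van Meer [19] show that anytime validity costs nothing at that horizon. Here the horizon is unbounded, and the bound for a set is fixed before it is known which future hypotheses are true.

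Proposition 3.3 belongs to the theory of influential coalitions. The classical results of Kahn, Kalai and Linial [16] and Friedgut [9] lead to bounds exponential in $x$, which are not enough here. Questions about rare events were raised by Kahn and Kalai [15] and by Bourgain, Kahn and Kalai [2]. Chattopadhyay and Gurumukhani [4] find coalitions on general product spaces, but do not prescribe the outcome to be forced. We do not know a published statement that implies Proposition 3.3, so we prove it.

That proof adapts the random partitions of Kelman, Kindler, Lifshitz, Minzer and Safra [18]. It also uses the Dirichlet eigenvalue of a subset of the cube, as in [10], and the idea of revealing a random subsample, as in [22].

Several ideas in Section 3 also have earlier sources:

- The coupling in Lemma 3.2 is Marton's [20].
- Planting a conditioned copy and resampling follows Mossel, Niles-Weed, Sun and Zadik [23].
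- Binary expansions are used in [3], and small and large biases are treated separately in [6].
- A pigeonhole argument over small coalitions appears in [2].

The example in Theorem 4.1(c) is a variant of the tribes-type constructions in [2].

## S.2 Proof of Proposition 3.3

Notation in this section is local. We measure the rarity of an increasing set by an eigenvalue. We then show that this eigenvalue can be halved by fixing few coordinates and increasing $s$ slightly.

### S.2.1 An eigenvalue

Let $s\in[0,1]$ and $p=e^s/(1+e^s)\in[1/2,3/4]$. Norms and Fourier coefficients refer to $\mu_s$ and the orthonormal basis $\chi_T=\prod_{i\in T}\chi_i$, where $\chi_i=(y_i-p)/\sqrt{p(1-p)}$.

Write $f=E_if+\chi_i\,\partial_if$, where $E_if$ and $\partial_if$ do not depend on $y_i$, and put
$$
J(f)=\sum_i\mathbb E[E_if\cdot\partial_if].
$$
The *spectral sample* of $f\ne0$ is the random set $T$ with probabilities $\hat f(T)^2/\|f\|^2$. It satisfies $\mathbb E|T|=\sum_i\|\partial_if\|^2/\|f\|^2$.

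We use the logarithmic Sobolev inequality for the biased cube [1, Theorem 5.2]. Its constant is $\log(p/(1-p))/(2p-1)\le3$, read as $2$ at $p=1/2$. Thus
$$
\mathrm{KL}\big(f^2\mu_s/\|f\|^2\ \big\|\ \mu_s\big)\le3\,\mathbb E|T|.\tag{S.1}
$$

For a nonempty increasing set $D$, let $\Lambda(s,D)$ be the minimum of $\mathbb E|T|$ over all $f\ne0$ that vanish outside $D$. Then
$$
1-\mu_s(D)\le\Lambda(s,D)\le\frac{d}{ds}\log\mu_s(D).\tag{S.2}
$$
The first inequality holds because $\mathbb P(T=\emptyset)\le\mu_s(D)$ by Cauchy–Schwarz. The second is Russo's formula applied to $f=\mathbf 1_D$.

**Tilting.** Suppose that $f$ vanishes outside $D$ and $h\ge0$. Then the function with coefficients $e^{-h|T|/2}\hat f(T)$ in the basis for $\mu_{s+h}$ also vanishes outside $D$.

To see this, let $p'$ and $\chi_i'$ correspond to $s+h$. Obtain $y$ from $y'$ by keeping each $1$ independently with probability $p/p'$. Then $\mathbb E[\chi_i(y)\mid y']=e^{-h/2}\chi_i'(y')$, so the function in question is $\mathbb E[f(y)\mid y']$. If $y'\notin D$, then $y\notin D$.

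Tilting reweights the spectral sample by $e^{-h|T|}$. In particular, $\Lambda(s,D)$ is nonincreasing in $s$.

**Lemma S.1.** Let $\gamma>0$ and $s+\gamma\le1$, and suppose that $\Lambda(s+\gamma,D)>\Lambda(s,D)/2$. Then there are $s_1\in(s,s+\gamma)$ and a nonnegative increasing $f$, vanishing outside $D$, such that under $\mu_{s_1}$
$$
\|f\|=1,\qquad d:=\mathbb E|T|=\Lambda(s_1,D),\qquad\mathbb E|T|^2\le d(d+1/\gamma),\qquad J(f)\le3d/\gamma .
$$

*Proof.* Substitute $\varphi=f\sqrt{\mu_s}$. Then $\Lambda(s,D)$ is the minimum, over Euclidean unit vectors supported on $D$, of
$$
Q_s(\varphi)=\sum_i\sum_{y:y_i=0}\big(\sqrt{1-p}\,\varphi(y+e_i)-\sqrt p\,\varphi(y)\big)^2 .
$$
Hence $\Lambda(\cdot,D)$ is Lipschitz. By the assumption, it has a point of differentiability $s_1\in(s,s+\gamma)$ with
$$
-\Lambda'(s_1)\le\Lambda(s,D)/(2\gamma)\le d/\gamma .
$$

At $s_1$, the minimizers are the top eigenfunctions of $Kf=\mathbf 1_D\,n^{-1}\sum_iE_if$, acting on functions supported on $D$. This operator is self-adjoint and positive semidefinite, and it has nonnegative entries. So it has a nonnegative top eigenfunction, which is not orthogonal to $\mathbf 1_D$. The normalized iterates $K^m\mathbf 1_D$ therefore converge to a minimizer $f$. Since $K$ preserves nonnegative increasing functions, $f$ is nonnegative and increasing.

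We bound $\Lambda(s_1+h,D)$ from above in two ways, both exact at $h=0$. Tilting $f$ gives $\Lambda'(s_1)\le-\mathrm{Var}|T|$. Keeping $\varphi$ fixed and differentiating $Q_s(\varphi)$ gives
$$
\Lambda'(s_1)\le-\sqrt{p(1-p)}\,J(f)\le-J(f)/3 .
$$
Both claims follow. ∎

### S.2.2 Predicting the spectral sample

Fix $\tau>0$. For a function $g$ on a cube, define
$$
Y(g)=\{i:\hat g(\{i\})>\tau\|g\|\},\qquad m(g)=\sum_T|T\setminus Y(g)|\,\hat g(T)^2,\qquad q(g)=\sum_{|T|\ge2}|T|\,\hat g(T)^2 .
$$
By Parseval's identity, $|Y(g)|\le\tau^{-2}$.

**Lemma S.2.** If $g$ is nonnegative and increasing, then $m(g)\le20\tau J(g)+101\,q(g)$.

*Proof.* Assume $g\neq0$. Put $a=\mathbb Eg$, $b_i=\hat g(\{i\})\ge0$, $w=\sum_{i\notin Y(g)}b_i^2$ and $q=q(g)$. Since $m(g)\le w+q$, it suffices to show that $w\le20\tau J(g)+100q$.

Let $q_i=\sum_{T\ni i,\,|T|\ge2}\hat g(T)^2$, so that $\sum_iq_i=q$. The $i$th term of $J(g)$ is nonnegative and equals
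$$
ab_i+\sum_{T\not\ni i,\ T\ne\emptyset}\hat g(T)\hat g(T\cup\{i\})\ \ge\ ab_i-\|g\|\sqrt{q_i}.
$$
For $i\notin Y(g)$, multiply by $b_i/\|g\|\in[0,\tau]$ and sum. This gives
$$
\tau J(g)\ge\frac a{\|g\|}\,w-\sqrt{wq}.
$$
If $a\ge\|g\|/10$, it follows that $w\le10\tau J(g)+w/2+50q$, as required.

Otherwise, write $g=a+L+R$ with $L=\sum_ib_i\chi_i$. Since $\mathbb E\chi_i^4\le3$, we have $\mathbb EL^4\le3\|L\|^4$. Hölder's inequality then gives $\|L\|\le\sqrt3\,\mathbb E|L|$. Since $g\ge0$, we also have $\mathbb E|L|\le2a+\|R\|$. Therefore $\|g\|\le5a+3\|R\|$, and so $\|g\|\le6\|R\|$. Hence $w\le36\|R\|^2\le18q$. ∎

We write $\mathcal I$ for mutual information, and $f_z$ for $f$ with some coordinates fixed to the values $z$.

**Lemma S.3.** Let $f\ne0$ have spectral sample $T$. Let $A_1,\ldots,A_M$ be disjoint sets of coordinates with union $A$, where $M$ is a power of two. From $T\cap A$ and independent randomness, one can generate a set $Y\subseteq A$ with $|Y|\le M\tau^{-2}$ such that
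$$
\mathbb E|(T\cap A)\setminus Y|=\frac1{\|f\|^2}\sum_{j=1}^M\mathbb E_{z}\,m(f_z),\qquad\mathcal I(T\cap A;Y)\le3\,\mathbb E|T\setminus A|+3\log_2(M)\,\mathbb E|T\cap A| .
$$
In the $j$th summand, $z$ is a $\mu_s$-distributed assignment to all coordinates outside $A_j$.

*Proof.* For a given $M$, we first reduce to the case in which $A$ contains all coordinates. Let $z$ be an assignment outside $A$ and $T'\subseteq A$, drawn jointly with probability $\mu_s(z)\widehat{f_z}(T')^2/\|f\|^2$.

For fixed $T'$, the function $z\mapsto\widehat{f_z}(T')$ has Fourier coefficients $\hat f(T'\cup\cdot)$. So $T'$ has the law of $T\cap A$. Applying (S.1) to this function gives
$$
\mathcal I(T';z)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(z\mid T')\,\|\,\mu_s\big)\le3\,\mathbb E|T\setminus A| .
$$
Given $z$, the set $T'$ is the spectral sample of $f_z$. So we draw $z$ given $T'$, and then draw $Y$ by applying the lemma to $f_z$. Averaging over $z$ and using $\mathcal I(T';Y)\le\mathcal I(T';z)+\mathcal I(T';Y\mid z)$ completes the reduction.

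Now let $A$ contain all coordinates, and argue by induction on $M$. For $M=1$, take the nonrandom set $Y=Y(f)$.

For $M>1$, divide the parts into two halves with unions $A'$ and $A''$. The lemma for $M/2$ generates $Y'$ from $T\cap A'$ and $Y''$ from $T\cap A''$. Generate them independently given $T$, and put $Y=Y'\cup Y''$. The numbers of missed elements add, and
$$
\mathcal I(T;Y)\le\mathcal I(T\cap A';Y')+\mathcal I(T\cap A'';Y'')\le3\,\mathbb E|T|+3\log_2(M/2)\,\mathbb E|T| .
$$
The right-hand side equals $3\log_2(M)\,\mathbb E|T|$. ∎

### S.2.3 Halving the eigenvalue

**Lemma S.4.** Let $\gamma\le1/2$ be a power of $1/2$, let $s+3\gamma\le1$, and put $\Lambda_0=\Lambda(s,D)$. There is a set $Z$ with
$$
|Z|\le\big((2+\Lambda_0)e^{1/\gamma}\big)^{C}\qquad\text{and}\qquad\Lambda(s+3\gamma,D_Z)\le\Lambda_0/2,
$$
where $C$ is an absolute constant.

*Proof.* If $\Lambda(s+\gamma,D)\le\Lambda_0/2$, take $Z=\emptyset$. Otherwise take $s_1,f,T,d$ from Lemma S.1, so that $0<d\le\Lambda_0$.

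Let $N$ be the smallest power of two with $N\ge10^4(d+1/\gamma)$. Put
$$
M=\gamma N,\qquad\tau=10^{-4}\gamma,\qquad t=100(1/\gamma+\log N),\qquad\delta=\gamma d\,\tau^2e^{-t}/M^2\le1 .
$$
Give the coordinates independent uniform labels $\omega_i\in[N]$, independently of $T$. Let $A_j=\{i:\omega_i=j\}$, $T_j=T\cap A_j$, $A=A_1\cup\dots\cup A_M$ and $\mathbf T=(T_1,\ldots,T_M)$.

*Step 1: a predictor that uses little information.* Two given coordinates share a label in $[M]$ with probability $\gamma/N$. Hence
$$
\mathbb E\sum_{j\le M}|T_j|\,\mathbf 1\{|T_j|\ge2\}\le\gamma\,\mathbb E|T|^2/N\le10^{-4}\gamma d.\tag{S.3}
$$
Given $\omega$, generate $Y$ by Lemma S.3. Averaged over $\omega$, the sum $\sum_j\mathbb E_zJ(f_z)$ equals $\gamma J(f)$, and $\sum_j\mathbb E_zq(f_z)$ equals the left-hand side of (S.3). So Lemma S.2 gives
$$
\mathbb E|(T\cap A)\setminus Y|\le20\tau\gamma J(f)+101\cdot10^{-4}\gamma d\le0.02\,\gamma d.\tag{S.4}
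$$

Since $T$ and $\omega$ are independent, $\mathcal I(\mathbf T;\omega)$ is at most the conditional entropy of $\mathbf T$ given $T$. This entropy is
$$
d\Big(\gamma\log N+(1-\gamma)\log\frac1{1-\gamma}\Big)\le\gamma d(\log N+1).
$$
Lemma S.3 gives $\mathcal I(\mathbf T;Y\mid\omega)\le3d+3\gamma d\log_2M$. By the chain rule,
$$
\mathcal I(\mathbf T;Y)+\gamma d\le6\gamma d(1/\gamma+\log N)=0.06\,\gamma d\,t.\tag{S.5}
$$

*Step 2: a small part of $T$ predicts most of the rest.* For $0\le j<M$, let
$$
R_j=T\setminus(T_1\cup\dots\cup T_j),\qquad\Gamma_j=\{i:\mathbb P(i\in R_j\mid T_1,\ldots,T_j)\ge\delta\}.
$$
We do not condition on $\omega$ here, so $\Gamma_j$ is a function of $T_1,\ldots,T_j$.

For a set $y$, let $H(\mathbf T,y)$ count the $j<M$ for which $T_{j+1}\setminus\Gamma_j$ meets $y$. If $y$ is nonrandom, each of these events has probability at most $\delta|y|$ given $T_1,\ldots,T_j$. For $|y|\le M\tau^{-2}$, it follows that
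$$
\mathbb Ee^{tH(\mathbf T,y)}\le(1+\delta|y|e^t)^M\le e^{\gamma d}.
$$
Apply the Donsker–Varadhan inequality to the joint law of $(\mathbf T,Y)$ and the product of its marginals. Together with (S.5), it gives
$$
\mathbb EH(\mathbf T,Y)\le\big(\mathcal I(\mathbf T;Y)+\gamma d\big)/t\le0.06\,\gamma d .
$$

Treating singletons and larger sets $T_{j+1}$ separately, we have
$$
\sum_{j<M}|T_{j+1}\setminus\Gamma_j|\le H(\mathbf T,Y)+|(T\cap A)\setminus Y|+\sum_{j\le M}|T_j|\,\mathbf 1\{|T_j|\ge2\}.
$$
By (S.3) and (S.4), the left-hand side has mean at most $\gamma d/10$.

Given $T$ and $T_1,\ldots,T_j$, each element of $R_j$ has label $j+1$ with probability $1/(N-j)$. So $\mathbb E|T_{j+1}\setminus\Gamma_j|\ge\mathbb E|R_j\setminus\Gamma_j|/N$. Since $M=\gamma N$, there is a $j<M$ with
$$
\mathbb E|R_j\setminus\Gamma_j|\le d/10 .
$$

*Step 3: fixing the predicted coordinates.* For this $j$, put $Z=T_1\cup\dots\cup T_j\cup\Gamma_j$. Then $T\setminus Z=R_j\setminus\Gamma_j$, and
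$$
\mathbb E|Z|\le\mathbb E|T\setminus R_j|+\mathbb E|R_j|/\delta\le d/\delta .
$$
By Markov's inequality, some value of $(T_1,\ldots,T_j,T\cap\Gamma_j)$ of positive probability has $|Z|\le3d/\delta$ and gives $|T\setminus Z|$ conditional mean at most $3d/10$.

Fix such a value. It determines $Z$ and $T^\circ=T\cap Z$. The conditional probability that $T\setminus Z=T'$ is proportional to
$$
\hat f(T^\circ\cup T')^2(1-j/N)^{|T'|}\qquad(T'\cap Z=\emptyset).\tag{S.6}
$$

Consider the function
$$
G=\sum_{T'\cap Z=\emptyset}\hat f(T^\circ\cup T')\chi_{T'} .
$$
Its value at $y$ is the coefficient at $T^\circ$ of $f$ with the coordinates outside $Z$ fixed to those of $y$. If $y\notin D_Z$, this restriction of $f$ is zero, because $D$ is increasing. So $G$ vanishes outside $D_Z$.

Tilting $G$ by $h=-\log(1-j/N)\le2\gamma$ yields a function whose spectral sample has the law (S.6). Hence
$$
\Lambda(s+3\gamma,D_Z)\le\Lambda(s_1+h,D_Z)\le3d/10\le\Lambda_0/2 .
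$$
Finally, $|Z|\le3M^2e^t/(\gamma\tau^2)$ and $N\le2\cdot10^4(\Lambda_0+1/\gamma)$, which gives the stated size. ∎

*Proof of Proposition 3.3.* By (S.2) and the mean value theorem, there is $s_0\le s/2$ with $\Lambda(s_0,D)\le2x/s$. Let $r=\lceil\log_2(2x/(s\eta))\rceil$, and let $\gamma$ be a power of $1/2$ with $s/(12r)<\gamma\le s/(6r)$.

Apply Lemma S.4 $r$ times in succession, and let $Z$ be the union of the resulting sets. Since $s_0+3r\gamma\le s$, we obtain $\Lambda(s,D_Z)\le\eta$. By (S.2), $\mu_s(D_Z)\ge1-\eta$. Moreover,
$$
|Z|\le r\big((2+2x/s)e^{12r/s}\big)^C\le\big(x/(s\eta)\big)^{C_0/s}
$$
for an absolute constant $C_0$. ∎
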